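# On the Number of Occurrences Needed in Inverse Entailment for Mutual Recursion and for Self Recursion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Furukawa and Ozaki proposed to compute maximally specific recursive hypotheses as least generalizations of two occurrences of the hypothesis in a proof of the example. We show that two occurrences do not always suffice, and we ask how many do. We treat function-free, possibly typed clauses with a fixed number of recursive calls over a fixed finite set of background facts, and let the arity $k$ of the recursive predicates grow. For mutual recursion and for non-linear self recursion we give a complete dichotomy. The number is $\Theta(k^{d-1})$ if $d\ge2$ is the least dimension of a cube polymorphism of the facts, and $2^{\Theta(k)}$ if there is none. Linear self recursion has the same polynomial cases. In all other cases it needs at least $g(k)-1$ occurrences, where $g$ is Landau's function, and a background of six facts attains this bound up to a polynomial factor. When every type has two constants, we classify linear self recursion completely: the growth is polynomial, $\exp\Theta(\sqrt{k\log k})$ or exponential.

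## 1 Introduction

Inverse entailment, introduced by Muggleton [14], bounds the search for a hypothesis from below by a clause computed from the background knowledge and one example. Yamamoto [18] characterized the hypotheses found in this way. Roughly speaking, they are those which explain the example when used only once. A recursive hypothesis is normally used many times.

Furukawa and Ozaki [6] therefore replaced the single bottom clause by a set of maximally specific hypotheses (MaxSHs). Their algorithm *AIELMR* guesses two ground clauses, standing for the first and the last occurrence of the hypothesis in a proof, and takes their least generalization (lgg). The attraction of this idea is that a few occurrences might determine the hypothesis however long the proof is. Example 1 below shows that two are too few, contrary to Theorem 1 of [6]. This leaves a question: *how many occurrences have to be generalized, and what property of the background knowledge decides this number?*

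We study function-free clauses with $r$ recursive calls, where $r$ is fixed. The other body literals refer to a fixed finite set $F$ of facts. We measure the worst case over problems whose recursive predicates have arity at most $k$. The results are as follows, with the conditions on $F$ defined in sections 3 and 5.

| Condition on $F$ | Mutual recursion, or self recursion with $r\ge2$ | Self recursion with $r=1$ |
|---|---|---|
| finite cube dimension $d$ | $\Theta(k^{d-1})$ | $\Theta(k^{d-1})$ |
| infinite cube dimension | $2^{\Theta(k)}$ | at least $g(k)-1$ |
| infinite cube dimension, no Horn type, every blocked type has two constants | $2^{\Theta(k)}$ | $\exp\Theta(\sqrt{k\log k})$ |
| some Horn type | $2^{\Theta(k)}$ | $2^{\Theta(k)}$ |

Here $g(k)$ is the largest order of a permutation of $k$ objects. Landau [11] proved that $\log g(k)\sim\sqrt{k\log k}$.

The closest work on recursive clauses is Cohen's forced simulation [5], which generalizes a bottom clause against successive recursive calls. Its polynomial bounds rely on determinacy, bounded depth and bounded arity, none of which we assume for the hypothesis. For non-recursive queries, most specific hypotheses are studied by ten Cate et al. [3].

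Our algebraic tool is the theory of few subpowers of Berman et al. [1], which Idziak et al. [9] applied to learning relations. Berman et al. proved that independent sets of tuples grow either polynomially or exponentially. Section 4 transfers their dichotomy to our question by forcing large independent sets into the proof of one example. Section 5 shows that this transfer fails for linear self recursion, where a third rate of growth appears. Thus the passage from self recursion to mutual recursion, used as a reduction in [6], leads to a strictly more demanding class of problems.

## 2 Preliminaries

**Logical setting**

The language has finitely many types. Each type $\tau$ has a finite set $D_\tau$ of at least two constants, and there are no other function symbols. Variables and argument places are typed. An untyped language is one with a single type. A *fact base* $F$ is a finite set of ground atoms, whose predicates are called *base predicates*. The types, $F$ and an integer $r\ge1$ are fixed, and the constants in asymptotic bounds may depend on them.

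**Definition 1.** *A* **problem of arity at most $k$** *consists of*

1. *distinct non-base predicates $p,q_1,\dots,q_r$ of arity at most $k$;*
2. *background knowledge $B=F\cup M$, where $M$ is a finite set of definite clauses with no base predicate in a head;*
3. *a ground $p$-atom $E$ such that $B\not\models E$.*

*The problem is* **self recursive** *if $M$ consists of ground $p$-atoms and the clauses $q_i(\mathbf X)\leftarrow p(\mathbf X)$ for $1\le i\le r$.*

In a self recursive problem each $q_i$ is just another name for $p$, as in section 5 of [6]. The names keep the $r$ calls apart. When $r=1$ we write $q$ for $q_1$.

**Definition 2.** *A* **hypothesis** *is a clause*
$$H=p(\mathbf s_0)\leftarrow q_1(\mathbf s_1),\dots,q_r(\mathbf s_r),\varphi,$$
*where $\varphi$ is a finite set of base atoms. Constants may occur anywhere in $H$. It is* **sound** *if $B\wedge H\models E$. A sound hypothesis is a* **MaxSH** *if it is subsumption-equivalent to every sound hypothesis which it subsumes.*

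We count MaxSHs up to equivalence. Note that maximality is relative to hypotheses of this form.

**Definition 3.** *For a ground tuple $u=(\mathbf u_0,\dots,\mathbf u_r)$, let*
$$bot(u)=p(\mathbf u_0)\leftarrow q_1(\mathbf u_1),\dots,q_r(\mathbf u_r),F.$$
*For a non-empty set $T$ of such tuples, $lgg(T)$ is the least generalization [15] of the clauses $bot(u)$, $u\in T$.*

*The tuple $u$ is an* **occurrence** *of $H$ if some ground proof tree of $E$ from $B\wedge H$ uses an instance of $H$ with head $p(\mathbf u_0)$ and calls $q_i(\mathbf u_i)$. For sound $H$, let $occ(H)$ be the least size of a set $T$ of occurrences of $H$ such that $lgg(T)$ is sound.*

*Let $\omega_r(k)$ be the maximum of $occ(H)$ over all problems of arity at most $k$ and all sound $H$. Let $\sigma_r(k)$ be the same maximum over self recursive problems.*

Clearly $\sigma_r(k)\le\omega_r(k)$.

*Example 1.* Let the constants be $0$ and $1$, and let
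$$\begin{cases}E=p(0,0,0,1),\\ B=\{q(1,0,0,0).\ \ q(X,Y,Z,W)\leftarrow p(X,Y,Z,W).\},\\ H=p(X,Y,Z,W)\leftarrow q(Y,Z,W,X).\end{cases}$$
Then $H$ is sound. Any sound definite clause subsumed by $H$ has to derive $p(0,1,0,0)$, $p(0,0,1,0)$ and $p(0,0,0,1)$, so its head contains three distinct variables. But an lgg of two ground clauses over $\{0,1\}$ has at most two variables, one for the pair $(0,1)$ and one for $(1,0)$. Hence *AIELMR* produces no sound clause subsumed by $H$, whichever ground terms it guesses.

## 3 Polymorphisms and Blockers

In this section we translate the lgg into a closure operation and prepare the upper and lower bounds.

**Definition 4.** *An $m$-ary* **polymorphism** *is a family $f$ of maps $f_\tau:D_\tau^m\to D_\tau$ such that $f_\tau(c,\dots,c)=c$ for all $c$, and such that applying $f$ argument by argument to $m$ facts of $F$ with the same predicate gives a fact of $F$.*

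*A relation is* **closed** *if all polymorphisms preserve it. The least closed relation containing $T$ is written $\langle T\rangle$. The set $T$ is* **independent** *if $u\notin\langle T\setminus\{u\}\rangle$ for all $u\in T$.*

Polymorphisms include the projections and are closed under composition. So $\langle T\rangle$ consists of the results of applying a polymorphism to the list of members of $T$. A closed relation stays closed when we project it or fix a coordinate to a constant.

For a hypothesis $H$, put
$$rel(H)=\{(\mathbf s_0\theta,\dots,\mathbf s_r\theta)\mid \theta\text{ is ground and }\varphi\theta\subseteq F\}.$$
This relation is closed. Call $T$ *sufficient* if $B\cup\{bot(u)\mid u\in T\}\models E$. The base predicates are defined by $F$ alone, so $H$ is sound iff $rel(H)$ is sufficient.

The next lemma is the classical correspondence between relations and polymorphisms [7], stated for clauses.

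**Lemma 1.**

1. *$H$ subsumes $lgg(T)$ iff $T\subseteq rel(H)$.*
2. *$lgg(T)$ is a hypothesis, and $rel(lgg(T))=\langle T\rangle$.*
3. *The MaxSHs are the clauses $lgg(R)$ where $R$ is minimal among the closed sufficient relations. Every sound hypothesis subsumes one of them.*

**Proof**
Statement 1 holds because $H$ subsumes $bot(u)$ iff $u\in rel(H)$.

For 2, let $T=\{u^1,\dots,u^m\}$. Plotkin's construction uses one term for each $m$-tuple of constants of the same type. This term is $c$ for $(c,\dots,c)$ and a separate variable otherwise. The lgg has one head, one call for each $q_i$, and one base atom for each $m$-tuple of facts with the same predicate. The ground substitutions sending all these base atoms into $F$ are therefore exactly those given by $m$-ary polymorphisms $f$. Such a substitution sends the arguments of the head and the calls to $f(u^1,\dots,u^m)$.

By 1 and 2, a sound $H$ subsumes the sound clause $lgg(rel(H))$. Moreover, for closed $R$ and $R'$, $lgg(R)$ subsumes $lgg(R')$ iff $R'\subseteq R$. This gives 3. □

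In particular, the lgg of all occurrences in one proof is sound. So $occ(H)$ is defined, and $\omega_r(k)\le2^{O(k)}$ because there are only $2^{O(k)}$ tuples.

If $H$ subsumes a MaxSH $G$, then every occurrence of $G$ is one of $H$, whence $occ(H)\le occ(G)$. Therefore $\omega_r(k)$ is *the least $m$ such that every MaxSH of every problem of arity at most $k$ is the lgg of at most $m$ of its occurrences.*

**Lemma 2.** *If the set of all occurrences of a sound $H$ is independent, then $occ(H)$ is the least number of distinct occurrences in a proof of $E$.*

**Proof**
Let $T$ be a set of occurrences with $\langle T\rangle$ sufficient. Since $\langle T\rangle\subseteq rel(H)$, a proof from $\langle T\rangle$ uses only occurrences of $H$. By independence they all belong to $T$. The opposite inequality was noted above. □

**Definition 5.** *A* **$d$-cube polymorphism** *has arguments indexed by the non-empty sets $I\subseteq\{1,\dots,d\}$. For each $i\le d$ and all $x,y$, it returns $x$ when the arguments with $i\in I$ equal $y$ and the others equal $x$. The* **cube dimension** *$d(F)$ is the least $d\ge2$ for which one exists, or $\infty$ if there is none.*

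*A* **blocker** *is a pair of closed relations $\emptyset\ne C\subsetneq U$ such that every polymorphism $f$ has an argument place for which $f(U,\dots,U,C,U,\dots,U)\subseteq C$. A type $\tau$ is* **blocked** *if there is a blocker with $U\subseteq D_\tau$.*

The polymorphisms turn any product $A$ of sets $D_\tau$ into a finite idempotent algebra. We use three published results on such algebras, where $d\ge2$.

- **(A)** If $A$ has a $d$-cube term, then independent subsets of $A^n$ have size $O(n^{d-1})$ ([1], section 3).
- **(B)** If $A$ has no $d$-cube term, then there are $a,b\in A^d$ such that $a$ is not generated by the tuples obtained from $a$ by replacing at least one $a_i$ by $b_i$ ([10], Lemma 14 and Corollary 17).
- **(C)** $A$ has a cube term of some dimension iff there is no blocker with $U\subseteq A$ ([12]; see [10], Propositions 8 and 9).

**Lemma 3.** *Every blocker has a coordinate of blocked type. Consequently, $d(F)=\infty$ iff some type is blocked.*

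**Proof**
Use induction on the number of coordinates. If the projections of $C$ and $U$ on the first coordinate differ, they form a blocker. Otherwise choose $u\in U\setminus C$, fix the first coordinate to $u_1$ in both relations, and delete it. The result is a blocker with fewer coordinates.

Conversely, a blocker in one type becomes a blocker in the product of all types when padded with constants. Now apply (C). □

**Lemma 4.** *Let $P$ be a non-empty relation with $n$ coordinates. There is $T\subseteq P$ with $\langle T\rangle=\langle P\rangle$ such that*

1. *$|T|=O(n^{d-1})$ if $d=d(F)$ is finite;*
2. *$|T|=n^{O(1)}$ if all members of $P$ agree on the coordinates of blocked type.*

**Proof**
Take $T$ minimal, so that it is independent. For 1, pad each entry with fixed constants of the other types and apply (A) to the product of all types.

For 2, delete the blocked coordinates, which preserves independence. If no coordinate remains, then $|T|=1$. Otherwise the product of the unblocked types has a cube term by Lemma 3 and (C), and (A) applies to it. □

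**Lemma 5.** *Let $a_i,b_i$ $(1\le i\le h)$ be $e$-tuples of constants, with $a_i$ and $b_i$ of the same types. Suppose that $a=(a_1,\dots,a_h)$ is not in the closure of the tuples obtained from it by replacing at least one $a_i$ by $b_i$. If $n_1,\dots,n_h\ge2$ are pairwise coprime and $e\sum n_i\le k$, then $\sigma_r(k)\ge n_1\cdots n_h-1$.*

**Proof**
Let $L=n_1\cdots n_h$. Arrange the arguments of $p$ in $h$ rings, the $i$-th having $n_i$ places of $e$ arguments each. For $t$ modulo $L$, let $\mathbf x_t$ have $a_i$ at place $t\bmod n_i$ of ring $i$, and $b_i$ at its other places. The assumption implies $a_i\neq b_i$, so these $L$ tuples are distinct.

Let $p(\mathbf x_0)$ be the only $p$-fact and let $E=p(\mathbf x_{L-1})$. Let $H$ have distinct variables in its head and no base atoms, and let each call turn every ring back by one place. All occurrences have the form $(\mathbf x_t,\mathbf x_{t-1},\dots,\mathbf x_{t-1})$, and every proof uses those with $1\le t<L$.

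Project the heads on the places where $\mathbf x_t$ carries $a_1,\dots,a_h$. Then $\mathbf x_t$ gives $a$, while every other head gives $a$ with at least one $a_i$ replaced by $b_i$. So the occurrences are independent, and Lemma 2 applies. □

Finally, let $(C,U)$ be a blocker in one type, and choose $a\in U\setminus C$ and $b\in C$. For every $h$, the definition of a blocker shows that
$$\{x\in U^h\mid x_i\in C\text{ for some }i\}\quad\text{is closed.}\tag{1}$$
Encode bits by $\mathsf 0=(a,b)$ and $\mathsf 1=(b,a)$, and call a string of encoded bits a *code word*. On the coordinates where one code word has $a$, every other code word of the same length has at least one $b$. Hence, by (1), *the code words of any given length are independent.*

## 4 The Number of Occurrences Needed for Computing MaxSHs

Lemma 1 suggests the following counterpart of *AIELMR*.

**Algorithm** *AIE*$(m)$

1. For each non-empty set $T$ of at most $m$ ground tuples, compute $lgg(T)$ and keep it if it is sound.
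2. Delete each kept clause which subsumes a non-equivalent kept clause.

For $m\ge\omega_r(k)$ it returns exactly the MaxSHs. We now determine $\omega_r(k)$.

### 4.1 Linear mutual recursive case

**Theorem 1.**

1. *If $d=d(F)$ is finite, then $\omega_1(k)$ and $\sigma_1(k)$ are $\Theta(k^{d-1})$, and every problem of arity at most $k$ has at most $2^{O(k^d)}$ MaxSHs.*
2. *If $d(F)=\infty$, then $\omega_1(k)=2^{\Theta(k)}$, and some problems of arity at most $k$ have $2^{2^{\Omega(k)}}$ MaxSHs. Both lower bounds hold with $M$ consisting of $O(k)$ clauses, each with at most one body atom.*

**Proof**

[Finite dimension] Apply Lemma 4(1) to the set of occurrences in any one proof. This gives $\omega_1(k)=O(k^{d-1})$. Each MaxSH is then specified by $O(k^{d-1})$ tuples out of $2^{O(k)}$, which bounds the number of MaxSHs.

For the lower bound put $h=d-1$, and let $e$ be the number of types. Tuples $a_i,b_i$ as in Lemma 5 exist by (B) if $h\ge2$. If $h=1$, any $a_1\ne b_1$ will do. For large $k$, the prime number theorem gives $h$ distinct primes between $k/(2eh)$ and $k/(eh)$. So $\sigma_1(k)=\Omega(k^{d-1})$ by Lemma 5.

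[Infinite dimension] Use code words over a blocked type. Let $p$ and $q$ take $n+1$ encoded bits, where $2n+2\le k$. Put $E=p(\mathsf 1^n\mathsf 0)$, and let $M$ consist of
$$q(\mathsf 0^nc),\qquad q(\mathbf X\,\mathsf 1\mathsf 0^jc')\leftarrow p(\mathbf X\,\mathsf 0\mathsf 1^jc)\qquad(0\le j<n;\ c,c'\in\{\mathsf 0,\mathsf 1\}),$$
where $\mathbf X$ is a list of $2(n-j-1)$ distinct variables. Thus $M$ increments an $n$-bit counter and leaves the last bit free.

For each map $\gamma:\{\mathsf 0,\mathsf 1\}^n\to\{\mathsf 0,\mathsf 1\}$ with $\gamma(\mathsf 1^n)=\mathsf 0$, let
$$P_\gamma=\{(w\gamma(w),\,w\gamma(w))\mid w\in\{\mathsf 0,\mathsf 1\}^n\}.$$
This set is sufficient. Every pair in $\langle P_\gamma\rangle$ has equal components. Hence the only $p$- and $q$-atoms derivable from $B\wedge lgg(P_\gamma)$ have code words as arguments. By independence, the only pairs of code words in $\langle P_\gamma\rangle$ are those of $P_\gamma$. A proof of $E$ passes through every value of the counter, so it uses exactly the pairs of $P_\gamma$.

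It follows that $\langle P_\gamma\rangle$ is a minimal closed sufficient relation, and Lemma 2 gives $occ(lgg(P_\gamma))=2^n$. The $2^{2^n-1}$ choices of $\gamma$ give different MaxSHs. □

*Example 2.* Let $F$ be a chain of parent facts, as in Example 2 of [6]. The operation which sends $(x,y,z)$ to $z$ if $x=y$, and to $x$ otherwise, is a 2-cube polymorphism. So the number of occurrences is $\Theta(k)$.

Next let $h\ge2$, and let $F$ list the non-zero tuples of $\{0,1\}^h$ under one predicate. A cube polymorphism of dimension at most $h$ would generate the zero tuple. The operation "at least two of $h+1$ arguments are 1" preserves $F$, and it gives an $(h+1)$-cube polymorphism which reads only the arguments indexed by singletons. So the number is $\Theta(k^h)$, and every degree arises.

### 4.2 Extension to non-linear cases

With two calls, the hypothesis needs no counter in the background knowledge.

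**Theorem 2.** *Let $r\ge2$. Then $\omega_r(k)$ and $\sigma_r(k)$ are both $\Theta(k^{d-1})$ if $d=d(F)$ is finite, and both $2^{\Theta(k)}$ otherwise.*

**Proof**
The finite case is proved as in Theorem 1, since Lemmas 4 and 5 apply for every $r$.

In the infinite case let $4n\le k$, and let each $X_i$ and $V_i$ be a pair of variables. Take
$$\begin{aligned}H=p(X_1\dots X_n;\,V_1\dots V_n)\leftarrow\ &q_1(X_2\dots X_n\mathsf 0;\ V_2\dots V_n\mathsf 0),\\ &q_2(X_2\dots X_nV_1;\ V_2\dots V_n\mathsf 0),\end{aligned}$$
and give any further calls the arguments of $q_2$. Let $E=p(\mathsf 0^n;\mathsf 1^n)$, and let $p(\mathsf 0^n;\mathsf 0^n)$ be the only $p$-fact.

After $j\le n$ unfoldings, the goals are $p(\mathsf 0^{n-j}w;\mathsf 1^{n-j}\mathsf 0^j)$ for all $w\in\{\mathsf 0,\mathsf 1\}^j$. After at most $2n$ unfoldings, every branch has reached the fact. So $H$ is sound, and every proof resolves the $2^n-1$ goals $p(w;\mathsf 0^n)$ with $w\ne\mathsf 0^n$ by $H$.

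An occurrence is determined by its head, which is a code word. The occurrences are therefore independent, and $occ(H)\ge2^n-1$ by Lemma 2. □

## 5 Intermediate Growth in Linear Self Recursion

It remains to study $\sigma_1(k)$ when $d(F)=\infty$.

**Definition 6.** *A type $\tau$ is a* **Horn type** *if there are a closed set $U\subseteq D_\tau$ and a surjection $\pi:U\to\{0,1\}$ such that each polymorphism $f$ has a non-empty set $J$ of argument places with*
$$\pi(f(x_1,\dots,x_m))=\bigvee_{j\in J}\pi(x_j)\qquad\text{for all }x_1,\dots,x_m\in U.$$

A Horn type is blocked by $(\pi^{-1}(1),U)$. In the terminology of Hobby and McKenzie [8], the definition describes a two-element divisor of unary or semilattice type.

**Theorem 3.** *Suppose that $d(F)=\infty$.*

1. *$\sigma_1(k)\ge g(k)-1$.*
2. *If some type is a Horn type, then $\sigma_1(k)\ge\binom{k}{\lfloor k/2\rfloor}-1$, and so $\sigma_1(k)=2^{\Theta(k)}$.*
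3. *If no type is a Horn type and every blocked type has exactly two constants, then $\sigma_1(k)=\exp\Theta(\sqrt{k\log k})$.*

**Proof of 1 and 2**

[Statement 1] The number $g(k)$ is a product of pairwise coprime prime powers whose sum is at most $k$. By (1), Lemma 5 applies to them with $e=1$, $a_i=a$ and $b_i=b$.

[Statement 2] Let $w_0,\dots,w_N$ list the Boolean $k$-tuples with exactly $\lfloor k/2\rfloor$ zeros, and choose $\mathbf x_t\in U^k$ with $\pi(\mathbf x_t)=w_t$. Take the single $p$-fact $p(\mathbf x_0)$, the example $p(\mathbf x_N)$ and the sound hypothesis
$$H=lgg(\{(\mathbf x_t,\mathbf x_{t-1})\mid1\le t\le N\}).$$

Call the pairs $(w_t,w_{t-1})$ *steps*. The $\pi$-image of any member of $rel(H)$ is a join of a non-empty set of steps. The $w_t$ are pairwise incomparable, so a join of steps with first component $w_t$ involves only the step $(w_t,w_{t-1})$. Reading a proof downwards from $E$, we see that the image of each occurrence is a step and that all $N$ steps appear.

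Now let $T$ be a set of occurrences with $\langle T\rangle$ sufficient. Each step is a join of images of members of $T$, and hence is itself such an image. So $|T|\ge N$. □

For statement 3 we cannot simply shorten the proof of $E$, since the unblocked arguments are unrestricted and may take very many values. We shall instead change the proof so that its blocked arguments become periodic, and then use Lemma 4(2) for the others.

Assume the conditions of statement 3. Call the blocked types *switch types*. Name the constants of each $0$ and $1$ in such a way that $(\{1\},\{0,1\})$ is a blocker. On a switch type, every polymorphism is then at least as large as one of its arguments, the argument being independent of the input. By Post's classification [16], a clone of idempotent Boolean functions with this property either consists of disjunctions or contains $x\vee(y\wedge z)$. As there is no Horn type, each switch type has a polymorphism acting on it as $x\vee(y\wedge z)$.

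**Lemma 6.** *Let $R$ be closed, and write its tuples as $(s,z)$, where $s$ lists the switch coordinates.*

1. *The projection of $R$ on the switch coordinates is preserved by $\vee$.*
2. *If $(s,z),(s',z')\in R$ and $s\le s'$, then $(s',z)\in R$.*

**Proof**
On a switch type, a binary polymorphism acts as $x$, $y$ or $x\vee y$. Each switch type has one acting as $x\vee y$, obtained by putting $z=y$ above. For binary polymorphisms $f$ and $f'$, the polymorphism $f'(f(x,y),f(y,x))$ acts as $\vee$ on every switch type where $f$ or $f'$ does. So a single polymorphism $\sqcup$ acts as $\vee$ on all switch types. This proves 1.

For 2, let $R'$ be obtained from $R$ by fixing to $0$ the switch coordinates where $s'$ is $0$. Let $U$ be the projection of $R'$ on the non-switch coordinates, which we may assume to exist. For each $i$ with $s'_i=1$, let $C_i$ be the same projection of those tuples of $R'$ which have $1$ at coordinate $i$.

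The relation $C_i$ is closed and contains $z'$. If a polymorphism $f$ is at least its $j$-th argument on the type of $i$, then $f(U,\dots,C_i,\dots,U)\subseteq C_i$ with $C_i$ in place $j$. By Lemma 3, $(C_i,U)$ is not a blocker. Therefore $C_i=U$.

Since $z\in U$, for each such $i$ there is a tuple $(s^i,z)\in R'$ with $1$ at coordinate $i$. Combining these tuples and $(s,z)$ by $\sqcup$ gives $(s',z)$. □

**Definition 7.** *Let $Q$ be a closed relation on switch coordinates. A* **rule** *$I\to y$ of $Q$ consists of a set $I$ of coordinates and a coordinate $y\notin I$ such that*

1. *some tuple of $Q$ is $0$ on $I$;*
2. *every tuple of $Q$ which is $0$ on $I$ is $0$ at $y$;*
3. *no proper subset of $I$ has property 2.*

*The* **level** *of a switch type $\tau$, and of a coordinate of that type, is the number of switch types $\rho$ such that $f_\rho\ge f_\tau$ pointwise for all polymorphisms $f$.*

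The next lemma says that the rules form a stratified linear program. Layered implications of a similar kind appear in the work of Carvalho et al. [2].

**Lemma 7.** *In a rule $I\to y$, no coordinate of $I$ has a higher level than $y$, and at most one has the same level.*

**Proof**
Let $i\in I$ have type $\rho$, and let $y$ have type $\tau$. Fix $I\setminus\{i\}$ to $0$ and project on $(i,y)$. The resulting closed relation contains $00$ and $11$ but not $01$. Applying a polymorphism $f$ to copies of $00$ and $11$ shows that $f_\rho\ge f_\tau$. So the level of $\rho$ is at most that of $\tau$. If the levels are equal, the same types are counted in both, and then $f_\rho=f_\tau$ for all $f$.

Suppose that distinct $i,i'\in I$ both have the level of $y$. Fix the rest of $I$ to $0$ and project on $(i,i',y)$. The result contains $000$, $101$ and $011$, but not $001$. A polymorphism acting as $x_1\vee(x_2\wedge x_3)$ on $\tau$ acts in the same way on all three coordinates. It produces $000\vee(101\wedge011)=001$, a contradiction. □

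Call a finite sequence *$(c,L)$-periodic* if, after its first $c$ and last $c$ terms are deleted, any two remaining terms at distance $L$ are equal. The following lemma is a version of the crossing argument for unary two-way automata [4, 13].

**Lemma 8.** *Consider a directed graph with layers $0,\dots,n$, each a copy of the same set of $w$ points. Let its edge set be $G_1\cup\dots\cup G_n$, where the edges of $G_t$ have both ends in the layers $t-1$ and $t$. Suppose that $G_1,\dots,G_n$ is $(c,L)$-periodic up to translation. Let $Y_t$ be the set of points of layer $t$ reachable from given sources in the layers $0$ and $n$.*

*Then $Y_0,\dots,Y_n$ is $(c+(2w^2+2)L,\ \lambda L)$-periodic for some $\lambda\le g(w)^2$. If every $G_t$ is symmetric, one can take $\lambda\le g(w)$.*

**Proof**
The *summary* of a union of consecutive $G_t$ is its reachability relation restricted to its first and last layers. The summary of a concatenation is determined by the summaries of its parts.

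We may assume $n\ge2c+L$. Let $\Gamma=G_{c+1}\cup\dots\cup G_{c+L}$, and let $\Gamma^m$ consist of $m$ consecutive copies of $\Gamma$. Split the summary of $\Gamma^m$ into four relations $LL_m$, $LR_m$, $RL_m$ and $RR_m$, according to whether a path starts and ends on the left or on the right.

We have $RR_m\subseteq RR_{m+1}$, and $RR_{m+1}$ is determined by $RR_m$ and $\Gamma$. Hence $RR_m$ is constant for $m\ge w^2$. Add this constant relation as edges on the left side of $\Gamma$, and let $N$ be the resulting reachability relation from left to right. Cutting a path in $\Gamma^{m+1}$ where it first reaches the last copy gives
$$LR_{m+1}=LR_m\circ N\qquad(m\ge w^2).$$
For any relation $N$ on $w$ points there is $\mu\le g(w)$ such that $N^{j+\mu}=N^j$ for all $j\ge w^2$ [17]. Here $\mu$ is the least common multiple of the periods of the strongly connected components of $N$.

The same reasoning applies to $LL_m$ and $RL_m$. So for $m\ge2w^2$ the summary of $\Gamma^m$ has a period $\lambda\le g(w)^2$. In the symmetric case $RL_m$ is the converse of $LR_m$, and $\lambda=\mu$ suffices.

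The set $Y_t$ is determined by the summaries of the parts to the left and to the right of layer $t$. Replacing $t$ by $t+\lambda L$ moves $\lambda$ copies of $\Gamma$ from the right part to the left part. In the stated range, each part contains at least $2w^2$ consecutive copies both before and after the move. So neither summary changes. □

**Proof of Theorem 3(3)**

The lower bound follows from statement 1. For the upper bound, let $H$ be sound and put $R=rel(H)$. A proof of $E$ is a sequence $\mathbf x_0,\dots,\mathbf x_n$ such that $p(\mathbf x_0)$ is a fact, $p(\mathbf x_n)=E$, and $(\mathbf x_t,\mathbf x_{t-1})\in R$ for $1\le t\le n$. Write $\mathbf x_t=(s_t,z_t)$, where $s_t$ lists the $k'\le k$ switch arguments. Let $Q$ be the projection of $R$ on the switch coordinates.

[Changing the proof] A *cell* is a pair $(t,i)$, where $i$ is a switch argument. Let $Z$ be the least set of cells which contains the zero cells of $s_0$ and $s_n$ and is closed under the rules of $Q$, applied to any two consecutive layers. Let $s'_t$ be $0$ exactly on the cells of $Z$ in layer $t$. The zero cells of the given proof are closed under the rules. Hence $s_t\le s'_t$, with equality for $t=0$ and $t=n$.

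We claim that $(s'_t,s'_{t-1})\in Q$. Let $I_0$ be the set of its zero coordinates. The tuple $(s_t,s_{t-1})\in Q$ is $0$ on $I_0$. For each $y\notin I_0$, some tuple of $Q$ is $0$ on $I_0$ and $1$ at $y$. Otherwise a subset of $I_0$ would give a rule with conclusion $y$, and the corresponding cell would be in $Z$. The join of all these tuples is $(s'_t,s'_{t-1})$, so Lemma 6(1) proves the claim.

By Lemma 6(2), the sequence $\mathbf x'_t=(s'_t,z_t)$ is also a proof of $E$.

[Periodicity] We treat the levels in increasing order. Suppose that the part of $Z$ below level $\ell$, read as a sequence of layers, is $(c,L)$-periodic. For $\ell=1$ this holds with $c=0$ and $L=1$.

Form a graph on the cells of level $\ell$ and one extra point $(t,*)$ in each layer. In $G_t$, join $(t-1,*)$ and $(t,*)$ in both directions. Then consider each rule on the layers $t-1$ and $t$ whose conclusion has level $\ell$ and whose premises of lower level all lie in $Z$. By Lemma 7 it has at most one other premise, which has level $\ell$. Add an edge to the conclusion from that premise, or from $(t,*)$ if there is none.

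Take as sources $(0,*)$ and the zero cells of level $\ell$ in $s_0$ and $s_n$. The reachable cells are exactly the cells of $Z$ of level $\ell$. The graph $G_t$ is determined by the lower levels of $Z$ in the layers $t-1$ and $t$, so $G_1,\dots,G_n$ is $(c,L)$-periodic. Lemma 8 applies with $w\le k'+1$. It shows that the part of $Z$ up to level $\ell$ is $(c+(2w^2+2)L,\lambda L)$-periodic.

There are at most $\nu$ levels, where $\nu$ is the number of switch types. So $s'_0,\dots,s'_n$ is $(c,L)$-periodic with
$$L\le g(k'+1)^{2\nu}\qquad\text{and}\qquad c=O(k^2L).$$

[Counting] Group the occurrences $(\mathbf x'_t,\mathbf x'_{t-1})$ by their switch coordinates. There are at most $2c+L$ groups. By Lemma 4(2), each group lies in the closure of $k^{O(1)}$ of its members. Let $T$ collect these members from all groups. Then $\langle T\rangle$ contains the whole proof, so $lgg(T)$ is sound. Therefore
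$$occ(H)\le k^{O(1)}L=\exp O(\sqrt{k\log k}).\qquad\square$$

The general lower bound in Theorem 3(1) is optimal up to a polynomial factor, as the last example shows.

*Example 3.* Take the types $\{0,1\}$ and $\{a,b\}$ and the six facts
$$F=\{gate(s,x,y)\mid s=1\text{ or }x=y\}.$$
The conjunction $gate(S_1,a,Y_1),\ gate(S_2,Y_1,Y_2),\ \dots,\ gate(S_m,Y_{m-1},b)$ is satisfiable exactly when some $S_i$ is $1$. So the non-zero $m$-tuples form a closed relation for every $m$.

It follows that the first type is blocked by $(\{1\},\{0,1\})$. Otherwise some $m$-ary polymorphism would have, for each $j$, an input with $1$ in place $j$ and value $0$. Taking these inputs as rows, it would send $m$ non-zero columns to the zero column.

The following two ternary families are polymorphisms:

- $x\vee y\vee z$ on the first type, with $x+y+z$ modulo 2 on the second;
- $x\vee(y\wedge\neg z)$ on the first type, with $x$ on the second.

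The former shows that the second type is not blocked. The latter shows that the first type is not a Horn type. So Theorem 3(3) applies with a single level.

By Lemma 7 every rule has at most one premise. For a rule $\{i\}\to y$, the projection on $(i,y)$ contains $00$ and $11$ but not $01$. It cannot contain $10$, because $00\vee(11\wedge\neg10)=01$. So $\{y\}\to i$ is also a rule. The edges leaving the points $(t,*)$ may be made symmetric too, since those points are all reachable. The symmetric case of Lemma 8 now gives $L\le g(k'+1)\le(k+1)g(k)$. Together with Theorem 1, this yields
$$g(k)-1\le\sigma_1(k)\le k^{O(1)}g(k),\qquad\text{whereas}\qquad\omega_1(k)=2^{\Theta(k)}.$$

Types are not essential here. Take the four pairs in $\{0,1\}\times\{a,b\}$ as the constants of one type. Use two binary predicates for agreement in the first and in the second component. Add a ternary predicate which holds of $((s,\cdot),(\cdot,x),(\cdot,y))$ when $gate(s,x,y)$ holds. The polymorphisms are then exactly those of $F$, acting componentwise. A problem of arity $k$ becomes a typed problem with $k$ switch arguments and $k$ others, so the same bounds hold.

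## 6 Conclusion

We have determined the order of growth of the number of occurrences needed to obtain the MaxSHs of function-free mutual recursive and non-linear self recursive problems, over any fixed finite fact base and with a fixed number of calls. No fact base allows a number independent of the arity. Polynomially many occurrences suffice exactly when the facts have a cube polymorphism, and the cube dimension fixes the degree. Otherwise exponentially many are needed.

For linear self recursion the polynomial cases are the same, but the next possible rate is Landau's function, and it is attained up to a polynomial factor. The classification into three rates is complete when every blocked type has two constants. If there is a larger blocked type and no Horn type, we have proved in general only that $g(k)-1\le\sigma_1(k)\le2^{O(k)}$. We conjecture that the growth is $\exp\Theta(\sqrt{k\log k})$ in that case as well.
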